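# Cycles and circulant components of matrices with short expansions in both orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cycles of an $n\times n$ matrix $A$ can be stacked into a matrix in two ways. The two resulting ranks $r$ and $s$ count the terms needed to write $A$ as a sum of circulant-times-diagonal products, and as a sum of diagonal-times-circulant products. We ask which matrices have short expansions in both orders. For prime $n$, we prove that $A$ is a sum of at most $rs$ cycles and circulant components. This bound is attained whenever $rs\le n$, and it fails for every composite $n$. It follows from a rank inequality for Hadamard products with the Fourier matrix, whose rank-one case is Chebotarëv's theorem. For arbitrary $n$ we prove the bound $\sqrt{nrs}$, which is also attained. We give a version for approximate expansions as well, where a factor $\sqrt n$ is necessary even for primes.

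**Key words.** circulant matrix, cycle decomposition, Hadamard product, Fourier matrix, Chebotarëv's theorem.

**AMS subject classifications.** 15A03, 15B05, 42A99, 65F55.

## 1. Introduction

Cycles and circulant components are cheap to multiply with a dense matrix, and Kar et al. [1] build approximate matrix products from a few of them, following the decomposition in [2]. Their work uses an auxiliary matrix $\underline A$ whose columns hold the cycles of $A$. Their appendix writes it in two ways, since the entries of a cycle may be listed by column or by row. Each cycle and each circulant component adds at most one to the rank of both versions. We ask about the converse: *if both versions have low rank, must $A$ consist of a few cycles and circulant components?* Low rank of just one version does not suffice. We show that for prime $n$ the answer is yes, and we determine the exact worst-case number of components.

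The two ranks also have a practical meaning. Spatially varying blurs are approximated by weighting and then convolving, or by convolving and then weighting [3, 4]. The ranks are the lengths of the shortest exact expansions of these two kinds. They coincide for a symmetric matrix, so that one short expansion is then enough for our conclusion.

The closest earlier result is Chebotarëv's theorem that every minor of a Fourier matrix of prime order is nonzero [5, 6, 7]. It answers the question when one of the ranks is one. Its time-frequency extensions, such as [8], concern sizes of supports. We know of no earlier bound independent of $n$ when both ranks exceed one. Our argument for primes combines reduction to characteristic $p$, as in [7], with the lattice-improvement idea of Langton [9]. Its last step was suggested by Wronskian arguments for subspace designs [10] and by lattice saturation for differential systems [11]. The argument for arbitrary $n$ adapts the scaling method of Forster [12] and Barthe [13].

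Sections 1.1 and 1.2 fix the notations and decompositions. Section 2 states the results, section 3 proves the underlying inequalities, and section 4 gives matrices that attain them.

### 1.1. Notations used

Matrices are complex and indexed by $\mathbb Z_n=\{0,\dots,n-1\}$. We put $\omega=e^{2\pi i/n}$, $F(j,k)=\omega^{jk}$ and $D=\operatorname{diag}(\omega^j)$. The cyclic shift is $Ce_j=e_{j+1}$. The letters $R$ and $\Lambda$ denote circulant and diagonal matrices, and $\circ$ is the Hadamard product.

A *cover* of a matrix $X$ is a set of rows and columns containing all its nonzero entries. The least size of a cover is $\tau(X)$, also called the term rank.

### 1.2. Relevant decompositions

#### 1.2.1. Cycles and circulant components

Every matrix has a unique expansion
$$A=\sum_{j,k}X(j,k)\,C^jD^k. \tag{1.1}$$
A *cycle* $C^j\Lambda$ has its coefficients in row $j$ of $X$. A *circulant component* $RD^k$ has them in column $k$. Let $\kappa(A)$ be the least total number of cycles and circulant components, with arbitrary entries, that sum to $A$. Then $\kappa(A)=\tau(X)$.

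#### 1.2.2. The two orderings

The two stacked matrices are
$$\underline A(i,j)=A(i+j,\,i),\qquad \underline A'(i,j)=A(i,\,i-j).$$

**Lemma 1.1.** *The least number of terms in $A=\sum_aR_a\Lambda_a$ is $\operatorname{rank}\underline A$. The least number in $A=\sum_a\Lambda_aR_a$ is $\operatorname{rank}\underline A'$. With $X$ as in (1.1),*
$$\underline A=FX^T,\qquad \underline A'=F\,(X\circ\overline F)^T. \tag{1.2}$$

*Proof.* We have $(R\Lambda)(i+j,i)=\Lambda(i,i)R(j,0)$, so the products $R\Lambda$ correspond exactly to matrices $\underline A$ of rank at most one. The other order is similar. By (1.1), $\underline A(i,j)=\sum_kX(j,k)\omega^{ik}$. Finally $\underline A'(i,j)=\underline A(i-j,j)$, which gives the second formula. ∎

## 2. Methods

### 2.1. A rank inequality for the Fourier matrix

By (1.2), the question concerns matrices $X$ for which both $X$ and its Hadamard product with the Fourier matrix have low rank.

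**Theorem 2.1.** *Let $X\in\mathbb C^{n\times n}$, $r=\operatorname{rank}X$ and $s=\operatorname{rank}(X\circ F)$.*

*(a) For every $n$, $\ \tau(X)\le\sqrt{nrs}$.*

*(b) If $n$ is prime, $\ \tau(X)\le rs$.*

The proof is in section 3. Conjugating $X$ gives the same statements for $\overline F$.

For $X=uv^T$, part (b) says that the submatrix of $F$ on the supports of $u$ and $v$ has full rank. This is Chebotarëv's theorem. In general, (b) implies that a $t\times t$ submatrix of $F$ is an entrywise quotient of matrices of ranks $s$ and $r$ only if $rs\ge t$. Nonvanishing of the minors is not enough for this. A Cauchy matrix has nonzero minors, yet it is a quotient of matrices of ranks one and two.

**Corollary 2.2.** *Let $n$ be prime, and let $U,V\subset\mathbb C^n$ have dimensions $r,s$. If every nonzero vector of $U$ has more than $rs$ nonzero entries, then $D^kU\cap V\ne0$ for at most $rs$ values of $k\in\mathbb Z_n$.*

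*Proof.* For each such $k$, let column $k$ of $X$ be a nonzero $x_k\in U$ with $D^kx_k\in V$. Let the other columns be zero. Then $X$ has a cover of size at most $rs$. Its rows cannot cover any $x_k$, so it contains every such column. ∎

### 2.2. Based on both orderings

**Theorem 2.3.** *Let $r=\operatorname{rank}\underline A$ and $s=\operatorname{rank}\underline A'$. For every $n$,*
$$\max(r,s)\le\kappa(A)\le\sqrt{nrs}.$$
*If $n$ is prime, then $\kappa(A)\le rs$.*

*Proof.* A cover of $X$ also covers $X\circ\overline F$, and its size bounds both ranks. The upper bounds follow from (1.2) and Theorem 2.1. ∎

**Corollary 2.4.** *Let $n$ be prime and let $A$ be symmetric or Hermitian. If $A$ is a sum of $r$ products $R_a\Lambda_a$, then $\kappa(A)\le r^2$.*

*Proof.* The transpose or adjoint of this expansion is an expansion of $A$ in the other order. ∎

### 2.3. Based on the rank and one ordering

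The same inequality links the number of singular values of $A$ to the Fourier decomposition of [1], whose components have the form $f\,\mathbf 1^TD^k$ with $f\in\mathbb C^n$.

**Theorem 2.5.** *For prime $n$, $A$ is a sum of at most $\operatorname{rank}A\cdot\operatorname{rank}\underline A'$ matrices, each of which is a Fourier component or has a single nonzero row.*

*Proof.* Put $X=A\overline F$, so that $A=XF/n$. A row of $X$ contributes one row of $A$, and a column contributes one Fourier component. Since $X(i,k)=\sum_j\underline A'(i,j)\omega^{-(i-j)k}$, we have $X\circ F=\underline A'F$. Apply Theorem 2.1(b). ∎

Transposition gives the corresponding statement for columns and $\underline A$. Thus, for prime $n$, a bound on any two of the ranks of $A$, $\underline A$ and $\underline A'$ forces a short elementary decomposition.

### 2.4. Approximate expansions

Let $\epsilon$ be the Frobenius distance from $A$ to the sums of $r$ products $R\Lambda$. Let $\epsilon'$ be its distance to the sums of $s$ products $\Lambda R$. By Lemma 1.1, these are the errors of truncated singular value decompositions of $\underline A$ and $\underline A'$.

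**Theorem 2.6.** *Let $n,r,s,q$ be positive integers and $m=\lceil2\sqrt{nrs}\rceil$. Removing at most $qm$ cycles and $qm$ circulant components from $A$, suitably chosen, leaves a residue with*
$$\|\Delta A\|_F\le2^{-q}\|A\|_F+4\epsilon+2\epsilon'.$$

The selection is described in the proof, in section 3.4. It uses singular vectors rather than the largest-norm rule of [1]. The retained part can then be used in the first-order product of [1], whose error is $\Delta A\,\Delta B$.

## 3. Analysis: Ranks and covers

We first split $X$ into blocks whose row vectors are evenly distributed among subspaces (statements 3.1 and 3.2). We then bound the width of one block, for arbitrary $n$ in statement 3.3 and for prime $n$ in statements 3.4–3.7. These bounds yield the covers in Theorem 2.1.

### 3.1. Balanced blocks

Call a family of $t\ge1$ vectors in an $r$-dimensional space *balanced* if every subspace $W$ contains at most $t\dim W/r$ of them. In particular, none of them is zero. The next lemma is a form of the Harder–Narasimhan filtration.

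**Lemma 3.1.** *Let $X$ have rank $r\ge1$. Its nonzero rows and columns can be partitioned into sets $I_1,\dots,I_L$ and $K_1,\dots,K_L$, with positive integers $r_i$ summing to $r$, so that:*

1. *$X(I_i,K_l)=0$ for $l>i$.*
2. *On $I_i\times K_i$ we have $X(j,k)=v_k^Tu_j$, where $(u_j)_{j\in I_i}$ is balanced in $\mathbb C^{r_i}$ and every $v_k$ is nonzero.*
3. *The ratios $\mu_i=|I_i|/r_i$ are positive and nonincreasing.*

*Proof.* Write $X(j,k)=b_k^Ta_j$, where both families span $\mathbb C^r$. Start with $W_0=0$. Choose $W_i\supsetneq W_{i-1}$ to maximize
$$\mu_i=\frac{\#\{j:a_j\in W_i\setminus W_{i-1}\}}{\dim W_i-\dim W_{i-1}},$$
until $W_L=\mathbb C^r$. Let $I_i$ be the set in the numerator and $r_i$ the denominator. Let $K_i$ consist of those $k$ for which $b_k^T$ annihilates $W_{i-1}$ but not $W_i$. This gives property 1.

Let $u_j$ be the image of $a_j$ in $W_i/W_{i-1}$, and let $v_k^T$ be the functional induced there by $b_k^T$. Maximality of $\mu_i$ makes the $u_j$ balanced. Each $\mu_i$ is positive because the $a_j$ span. If $\mu_{i+1}>\mu_i$, then $W_{i+1}$ would have been a better choice at step $i$. ∎

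By properties 1 and 3, for any $\lambda>0$ the columns $K_i$ with $\mu_i>\lambda$ and the rows $I_i$ with $\mu_i\le\lambda$ form a cover. Hence
$$\tau(X)\le\sum_{\mu_i>\lambda}|K_i|+\sum_{\mu_i\le\lambda}\mu_ir_i. \tag{3.1}$$

We use Edmonds' theorem [14] in the following form. A finite family of vectors can be split into $t$ linearly independent subfamilies if every subfamily of rank $\rho$ has at most $t\rho$ members.

**Lemma 3.2.** *Let $\mathbb K$ be $\mathbb C$ with the Euclidean norm on vectors, or a non-archimedean valued field with the maximum norm. If $u_1,\dots,u_t\in\mathbb K^r$ are balanced, there is $c>0$ such that*
$$\prod_j\|gu_j\|^r\ge c\,|\det g|^t\qquad\text{for all }g\in GL_r(\mathbb K).$$

*Proof.* Take $r$ copies of each vector. A subfamily of rank $\rho$ has at most $t\rho$ members, so the $rt$ vectors split into $t$ independent subfamilies. Each must be a basis. Apply Hadamard's inequality to the image of each basis under $g$, and multiply. ∎

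### 3.2. Matrices of any order

If $\|a_j\|_2\le\alpha$ and $\|b_k\|_2\le\beta$, then
$$\big\|\big(\omega^{jk}b_k^Ta_j\big)_{j,k}\big\|_2\le\alpha\beta\sqrt n. \tag{3.2}$$
Indeed, this matrix is $F\otimes I$ multiplied on the two sides by block diagonal matrices of norms at most $\alpha$ and $\beta$.

**Proposition 3.3.** *Let $I,K\subset\mathbb Z_n$. Let $(u_j)_{j\in I}$ be balanced in $\mathbb C^r$, and let $v_k\ne0$ for $k\in K$. Then $Y=(\omega^{jk}v_k^Tu_j)$ satisfies $|I||K|\le nr\operatorname{rank}Y$.*

*Proof.* Put $t=|I|$. By Lemma 3.2, the function
$$\psi(g)=\sum_j\log\|gu_j\|_2^2-\frac tr\log|\det g|^2$$
is bounded below. Let $\hat u_j=gu_j/\|gu_j\|_2$ and $H=\sum_j\hat u_j\hat u_j^*-(t/r)I_r$. Then $\operatorname{tr}H=0$ and $\|H\|_2\le t$.

Take $\eta=1/(2t)$. We use $\log(1-x)\le-x$, and $-\log(1-x)\le x+x^2$ for $|x|\le1/2$. These give
$$\psi\big((I_r-\eta H)^{1/2}g\big)-\psi(g)\le-\eta\|H\|_F^2+\frac tr\eta^2\|H\|_F^2\le-\frac{\|H\|_F^2}{4t}.$$
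So for any $\delta>0$, a choice of $g$ close enough to the infimum has $\|H\|_2\le\delta$.

Let $\hat v_k$ be the normalization of $g^{-T}v_k$. The matrix $\hat Y=(\omega^{jk}\hat v_k^T\hat u_j)$ is a diagonal rescaling of $Y$. By (3.2),
$$|K|\,(t/r-\delta)\le\|\hat Y\|_F^2\le n\operatorname{rank}Y.$$
Let $\delta\to0$. ∎

*Proof of Theorem 2.1(a).* Assume $X\ne0$, and let $s_i$ be the rank of $X\circ F$ on $I_i\times K_i$. Block triangularity gives $\sum s_i\le s$. Proposition 3.3 gives $|K_i|\le ns_i/\mu_i$.

Put $\lambda_0=\sqrt{ns/r}$. Choose $\lambda$ at random, with $\mathbb P(\lambda<\mu)$ equal to $\mu/(2\lambda_0)$ for $\mu\le\lambda_0$, and to $1-\lambda_0/(2\mu)$ for $\mu\ge\lambda_0$. For every $\mu>0$,
$$\mathbb P(\lambda<\mu)\le\frac{\mu}{2\lambda_0},\qquad\mathbb P(\lambda\ge\mu)\le\frac{\lambda_0}{2\mu}.$$
Averaging (3.1) gives $\tau(X)\le ns/(2\lambda_0)+r\lambda_0/2=\sqrt{nrs}$. ∎

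### 3.3. Matrices of prime order

Let $n=p$ be prime. We will construct a nonzero polynomial of degree at most $rs$, in characteristic $p$, that vanishes at every column index of a block.

Let $\mathbb K\subset\mathbb C$ be a finitely generated field containing $\omega$. It has a discrete valuation with residue characteristic $p$. To obtain one, extend the $p$-adic valuation by the Gauss norm to a purely transcendental subfield over which $\mathbb K$ is finite, and then extend it to $\mathbb K$. Write $\mathcal O$ for the valuation ring, $\varpi$ for a uniformizer and $\mathbb F$ for the residue field.

For a subspace $\mathcal V\subset\mathbb K^N$, let $\operatorname{red}\mathcal V$ be the image of $\mathcal V\cap\mathcal O^N$ in $\mathbb F^N$. It has the same dimension as $\mathcal V$, since $\mathcal V\cap\mathcal O^N$ is a direct summand of $\mathcal O^N$.

Given a balanced family $(u_j)_{j\in I}$ in $\mathbb K^r$, with $I\subset\mathbb Z_p$ and $|I|=t$, define
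$$\mathcal E=\{f_z:z\in\mathbb K^I\},\qquad f_z(k)=\sum_{j\in I}z_j\omega^{jk}u_j.$$
This space of functions $\mathbb Z_p\to\mathbb K^r$ is invariant under translation of $k$. By Fourier inversion, it has dimension $t$.

Call a $t$-dimensional space $\mathcal P$ of vector-valued functions or polynomials over $\mathbb F$, with $r$ coordinates, *spread* if $\dim\phi\mathcal P\ge tr'/r$ for every linear surjection $\phi:\mathbb F^r\to\mathbb F^{r'}$.

**Lemma 3.4.** *There is $g\in GL_r(\mathbb K)$ such that $\operatorname{red}(g\mathcal E)$ is spread.*

*Proof.* Let $N_g$ be the $rp\times t$ matrix with columns $(\omega^{jk}gu_j)_k$. Write $\operatorname{vol}$ for the largest absolute value of a $t\times t$ minor, and put
$$\Psi(g)=\operatorname{vol}(N_g)^r/|\det g|^t.$$
By the Cauchy–Binet formula, left multiplication by a matrix over $\mathcal O$ does not increase $\operatorname{vol}$. The matrix $(F^*\otimes I_r)N_g$ has columns $p\,e_j\otimes gu_j$, so
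$$\operatorname{vol}(N_g)\ge|p|^t\prod_j\|gu_j\|.$$
By Lemma 3.2, $\Psi$ is bounded below by a positive number. Its values are integer powers of $|\varpi|$, so it has a minimizer. Change coordinates so that this minimizer is the identity.

Suppose that $t'=\dim\phi(\operatorname{red}\mathcal E)<tr'/r$ for some $\phi$. A further change of coordinates in $GL_r(\mathcal O)$ preserves the minimum and makes $\phi$ the projection on the first $r'$ coordinates. Choose a basis of $\operatorname{red}\mathcal E$ with $t-t'$ members annihilated by $\phi$. Lift it to a basis of $\mathcal E$ over $\mathcal O$, whose matrix has $\operatorname{vol}=1$.

Now let $g$ divide the first $r'$ coordinates by $\varpi$. Those $t-t'$ basis vectors remain integral, and the other $t'$ have norm at most $|\varpi|^{-1}$. So $\operatorname{vol}$ grows by a factor of at most $|\varpi|^{-t'}$, for this basis and hence for every basis. It follows that
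$$\Psi(g)\le|\varpi|^{tr'-rt'}\Psi(I_r)<\Psi(I_r),$$
a contradiction. ∎

We next make a similar choice for degrees. For $d\in\mathbb Z^r$ and $f\in\mathbb F[x]^r$, put $\deg_df=\max_a(\deg f_a+d_a)$. For a finite-dimensional space $\mathcal P\subset\mathbb F[x]^r$, define its spaces of leading coefficients
$$\mathcal P_w=\big\{\big([x^{w-d_a}]f_a\big)_a:\ f\in\mathcal P,\ \deg_df\le w\big\}\subset\mathbb F^r.$$
Then $\sum_w\dim\mathcal P_w=\dim\mathcal P$.

The number $\operatorname{wt}\mathcal P=\sum_ww\dim\mathcal P_w$ is the least sum of $\deg_d$ over a basis of $\mathcal P$. It is attained by lifting a basis of each $\mathcal P_w$. Call a linear functional on $\mathbb F^r$ *homogeneous* if it involves only coordinates with one common value of $d_a$.

**Lemma 3.5.** *Let $\mathcal P\subset\mathbb F[x]^r$ be spread, of dimension $t$. After a constant invertible change of coordinates, there is $d\in\mathbb Z^r$ such that*
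$$\sum_w\dim\phi(\mathcal P_w)\ge tr'/r \tag{3.3}$$
*whenever $\phi=(\phi_1,\dots,\phi_{r'})$ consists of independent homogeneous functionals.*

*Proof.* Consider the integer $\Xi=r\operatorname{wt}\mathcal P-t\sum_ad_a$, for all choices of coordinates and of $d$. We show that it is nonnegative. Adding a constant to all $d_a$ does not change it, so assume $\min d_a=0$.

For $w\ge1$, let $m_w=\#\{a:d_a\ge w\}$. An element with $\deg_df<w$ vanishes in those $m_w$ coordinates. Since $\mathcal P$ is spread, such elements form a subspace of codimension at least $tm_w/r$. Summing over $w\ge1$ gives $\operatorname{wt}\mathcal P\ge(t/r)\sum_ad_a$.

Choose coordinates and $d$ that minimize $\Xi$. Given $\phi$, change coordinates within the groups of equal $d_a$ so that the $\phi_l$ become coordinates. This preserves $\deg_d$.

Let $t'$ be the left side of (3.3). There is a basis of $\mathcal P$ attaining $\operatorname{wt}\mathcal P$ in which $t-t'$ leading coefficients lie in $\ker\phi$. Increase $d_a$ by one in the $r'$ coordinates of $\phi$. Those $t-t'$ basis elements keep their degrees, and the others gain at most one. So $\Xi$ increases by at most $rt'-tr'$. By minimality this quantity is nonnegative. ∎

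**Lemma 3.6.** *Let $\mathcal P\subset\mathbb F[x]^r$ be spread, of dimension $t>rs$. Suppose that it is closed under differentiation and that all its entries have degree less than $p$. Then every subspace $\mathcal Q\subset\mathcal P$ of codimension at most $s$ contains $f_1,\dots,f_r$ for which $\det[f_1\cdots f_r]$ is a nonzero polynomial of degree at most $rs$.*

*Proof.* Use the coordinates and $d$ of Lemma 3.5. We have $\mathcal Q_w\subset\mathcal P_w$ and
$$\sum_w\dim(\mathcal P_w/\mathcal Q_w)\le s. \tag{3.4}$$
Write $(y)_i=y(y-1)\cdots(y-i+1)$. Every $c\in\mathcal P_w$ has two properties:

- $c_a=0$ unless $0\le w-d_a<p$.
- The vector $c^{[i]}=\big((w-d_a)_i\,c_a\big)_a$ lies in $\mathcal P_{w-i}$, by differentiating $i$ times.

*Step 1: the spaces $\mathcal Q_w$ together span $\mathbb F^r$.* Suppose that a functional $\theta\ne0$ annihilates all of them. By (3.4), it annihilates $\mathcal P_w$ for all $w$ outside a set $\Omega$ of size at most $s$.

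Split $\theta=\phi_1+\dots+\phi_{r'}$ into its nonzero homogeneous parts, belonging to distinct values $\delta_1,\dots,\delta_{r'}$ of $d_a$. For $c\in\mathcal P_w$,
$$\theta(c^{[i]})=\sum_l(w-\delta_l)_i\,\phi_l(c).$$
We have $\phi_l(c)=0$ unless $0\le w-\delta_l<p$, and the values $w-\delta_l$ in this range are distinct modulo $p$. By the Vandermonde determinant, the conditions $\theta(c^{[i]})=0$ for $0\le i<r'$ force every $\phi_l(c)$ to vanish.

The $i$th condition holds automatically when $w-i\notin\Omega$. Therefore
$$\dim\phi(\mathcal P_w)\le\#\{0\le i<r':w-i\in\Omega\}.$$
The sum over $w$ is at most $r's<tr'/r$, contrary to (3.3).

*Step 2: a recurrence of length $r$.* Let $Z_w=\operatorname{span}\{e_a:d_a\le w\}$, which contains $\mathcal P_w$. We claim that
$$\mathcal P_m\cap Z_{m-1}\subset\mathcal P_{m-1}+\dots+\mathcal P_{m-r}. \tag{3.5}$$
For $c$ in the left side, the numbers $m-d_a$ with $c_a\ne0$ lie between $1$ and $p-1$. So we can expand
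$$\prod_{a:\,c_a\ne0}\Big(1-\frac y{m-d_a}\Big)=1+\sum_{i=1}^r\gamma_i\,(y)_i$$
in $\mathbb F[y]$. Evaluating at $y=m-d_a$ gives $c+\sum_i\gamma_ic^{[i]}=0$, which proves (3.5).

*Step 3: counting the deficit.* Let $S_w=\sum_{m\le w}\mathcal Q_m\subset Z_w$. By Step 1, any $z\in Z_w$ can be written as
$$z=z_0+c_{w-r+1}+\dots+c_M,\qquad z_0\in S_w,\quad c_m\in\mathcal P_m,$$
with $M\ge w$. Take $M$ minimal. If $M>w$, then $z$ and all the other summands lie in $Z_{M-1}$. Hence so does $c_M$, and (3.5) lowers $M$. Thus $M=w$, and
$$\dim(Z_w/S_w)\le\sum_{i=0}^{r-1}\dim(\mathcal P_{w-i}/\mathcal Q_{w-i}).$$
By (3.4), $\sum_w\dim(Z_w/S_w)\le rs$.

*Step 4: the determinant.* Choose a basis $b_1,\dots,b_r$ of $\mathbb F^r$ with $b_i\in\mathcal Q_{w_i}$ and $\dim S_w=\#\{i:w_i\le w\}$ for all $w$. Then
$$\sum_iw_i-\sum_ad_a=\sum_w(\dim Z_w-\dim S_w)\le rs.$$
Take $f_i\in\mathcal Q$ with $\deg_df_i=w_i$ and leading coefficient $b_i$. The determinant of the $f_i$ has degree at most $\sum w_i-\sum d_a$. Its coefficient in that degree is $\det[b_1\cdots b_r]\ne0$. ∎

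**Proposition 3.7.** *In the setting of Proposition 3.3, let $n=p$ be prime. If $\operatorname{rank}Y\le s$ and $|I|>rs$, then $|K|\le rs$.*

*Proof.* Let $\mathbb K$ be generated by $\omega$ and the coordinates of the $u_j$ and $v_k$. Replacing $u_j$ by $gu_j$ and $v_k$ by $g^{-T}v_k$ leaves $Y$ unchanged. By Lemma 3.4 we may therefore assume that $\mathcal P=\operatorname{red}\mathcal E$ is spread.

Identify functions $\mathbb Z_p\to\mathbb F$ with polynomials of degree less than $p$. The space $\mathcal P$ is invariant under the difference operator $\nabla f(x)=f(x+1)-f(x)$. On these polynomials,
$$\frac d{dx}=\sum_{m=1}^{p-1}\frac{(-1)^{m-1}}m\nabla^m,$$
so $\mathcal P$ is closed under differentiation.

The subspace $\mathcal S=\{f_z:z^TY=0\}$ has codimension at most $s$ in $\mathcal E$. Apply Lemma 3.6 to $\mathcal Q=\operatorname{red}\mathcal S$, and lift the resulting functions to integral elements of $\mathcal S$.

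For $k\in K$, every $f_z\in\mathcal S$ satisfies $v_k^Tf_z(k)=(z^TY)_k=0$. The determinant of the $r$ lifts thus vanishes at $k$, and so does its reduction. That reduction is a nonzero polynomial of degree at most $rs$. Hence $|K|\le rs$. ∎

*Proof of Theorem 2.1(b).* Assume $X\neq0$, and take $\lambda=s$ in (3.1). If $\mu_i>s$, then $|I_i|>r_is$, and Proposition 3.7 gives $|K_i|\le r_is$. If $\mu_i\le s$, then $\mu_ir_i\le r_is$. The total is at most $rs$. ∎

### 3.4. Approximate expansions

*Proof of Theorem 2.6.* Let $X$ be as in (1.1), so that $\|A\|_F=\sqrt n\,\|X\|_F$. By (1.2), $X$ is within $e=\epsilon/\sqrt n$ of a matrix of rank at most $r$. Likewise $X\circ\overline F$ is within $e'=\epsilon'/\sqrt n$ of a matrix of rank at most $s$. Setting rows or columns to zero preserves both facts. We may assume $m<n$.

Write a best rank-$r$ approximation of $X$ as $UV^T$, sharing its singular values equally between the factors. Then $\|U\|_F^2=\|V\|_F^2\le\sqrt r\,\|X\|_F$.

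Select the $m$ rows of $U$ of largest norm, and likewise for $V$. Set the corresponding rows and columns to zero in $X$ and in $UV^T$, obtaining $X'$ and $G$. The unselected rows of $U$ and $V$ have squared norms at most $\sqrt r\,\|X\|_F/m$. By the conjugate of (3.2),
$$\|G\circ\overline F\|_2\le\sqrt{nr}\,\|X\|_F/m.$$
Moreover, $G\circ\overline F$ is within $e+e'$ of a matrix of rank at most $s$. Separating its first $s$ singular values from the rest gives
$$\|X'\|_F\le e+\|G\circ\overline F\|_F\le\frac{\sqrt{nrs}}m\|X\|_F+2e+e'\le\tfrac12\|X\|_F+2e+e'.$$
Repeat this $q$ times, and multiply by $\sqrt n$. ∎

## 4. Results for example matrices

The following examples are exact calculations. They show how far the bounds can be improved.

### 4.1. Equality for prime orders

For $r,s\le n$, let $A$ have ones at the positions
$$(a,\,-sb),\qquad 0\le a<s,\quad 0\le b<r,\quad a+sb<n,$$
and zeros elsewhere. It has at most $r$ nonzero columns and $s$ nonzero rows. So $\operatorname{rank}\underline A\le r$ and $\operatorname{rank}\underline A'\le s$.

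Its entries lie in the distinct cycles $a+sb$. A cycle with a single nonzero entry gives a row of $X$ without zeros. Hence $\kappa(A)=\min(rs,n)$.

Together with Theorem 2.3, this shows that for prime $n$,
$$\max\{\kappa(A):\operatorname{rank}\underline A\le r,\ \operatorname{rank}\underline A'\le s\}=\min(rs,n).$$
The case $r=1$, $s=n$ shows that one short expansion does not suffice. Since $A\mapsto A\overline F$ is a bijection, Theorem 2.5 is sharp as well.

For a symmetric example, let $P\subset\mathbb Z_n$ have $r$ elements whose nonzero differences are all distinct, and take $A=\mathbf 1_P\mathbf 1_P^T$. Both ranks are at most $r$. The matrix $X$ has $r^2-r$ rows without zeros and one further nonzero row. So $\kappa(A)=r^2-r+1$, against the bound $r^2$ of Corollary 2.4.

### 4.2. Composite orders

Let $n=ab$ with $a,b\ge2$. Put $X(j,k)=1$ when $a\mid j$ and $b\mid k$, and zero otherwise. Then $X\circ F=X$ has rank one, while $\tau(X)=\min(a,b)\ge2$. Thus Theorem 2.1(b) fails for every composite $n$.

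Next let $n=h^2rs$. For $0\le j,k<hrs$, write $j\bmod rs=a+sb$ with $0\le a<s$, and put $X(hj,hk)=\omega^{-h^2sbk}$. Let the other entries be zero.

The nonzero rows of $X$ depend only on $b$. Those of $X\circ F$ have entries $\omega^{h^2ak}$, and depend only on $a$. The ranks are therefore at most $r$ and $s$, while $\tau(X)=hrs=\sqrt{nrs}$. This attains Theorem 2.1(a).

### 4.3. A tolerance in the relative error

Take $A=\big(\sum_{j<h}C^j\big)\big(\sum_{k<h}D^k\big)$, so that $X$ is an $h\times h$ block of ones. For $r=s=1$ we have $\epsilon=0$. Since $|\omega^{jk}-1|\le2\pi h^2/n$ on the block, we also have $\epsilon'\le(2\pi h^2/n)\|A\|_F$.

With $h=\lfloor\sqrt n/26\rfloor\geq1$, one term in either order approximates $A$ to within 1%. Yet any $h/2$ cycles and circulant components affect at most half of the block, and leave a relative error of at least $1/\sqrt2$.

Taking $h$ to be a smaller constant multiple of $\sqrt n$ gives the same conclusion at any fixed tolerance. So the factor $\sqrt n$ in Theorem 2.6 cannot be removed, even for primes. The bound $rs$ is a statement about exact ranks.

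## 5. Conclusion

The two orderings of the cycles were shown to control the number of cycles and circulant components of a matrix. For prime orders, that number lies between the larger of the two ranks and their product, and the product is attained whenever it is at most $n$. The underlying inequality extends Chebotarëv's theorem from diagonal scalings of the Fourier matrix to Hadamard multipliers of any rank. For arbitrary orders, and for approximate expansions, bounds of order $\sqrt{nrs}$ were proved, and the factor $\sqrt n$ was shown to be necessary in general. The exact maximum for each individual composite order was not determined.
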